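# The Exact Price of Safety in Rate-Preserving Tail Risk Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust evaluation of tail risk is *rate-preserving* if it grows like the true risk as the tail level $\beta\to0$. We ask whether it can also be *safe*, that is, exceed the true risk with high probability, at levels $\beta=n^{-q}$, $q>1$, beyond a sample of size $n$. Under the usual domain of attraction assumptions it cannot: every rate-preserving procedure has coverage with lower limit zero at some fixed law. Safety becomes possible once the curvature of the Pareto or Weibull quantile plot is $k$-monotone up to sign, for some $k\ge1$. For every $k$ and every law with regularly varying curvature of negative index, we find the least risk inflation compatible with safety, including its constant. The constant is the error of a Gauss–Jacobi quadrature for heavy tails and of a Gauss–Laguerre quadrature for light tails. An ambiguity set with a finite-sample coverage guarantee attains it. For heavy tails the constant decays in $k$ like $(1-1/q)^k$.

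## 1. Introduction

A worst-case evaluation of Conditional Value-at-Risk (CVaR) should lie above the true risk, and not far above it. Deo [7] studies the second requirement. He shows that Wasserstein and polynomial $\phi$-divergence balls distort the growth of tail risk as $\beta\to0$. He then builds a formulation, RPEV-DRO, that keeps the correct growth, even at levels $\beta=n^{-q}$ where no observations are expected.

The first requirement is supported in [7] by simulations, with coverage of about 90% or more. This paper studies whether the two requirements are compatible, and how much capital the first one costs.

### 1.1 Main Contributions

- **(Q1) Compatibility.** Can a rate-preserving evaluation be safe?
- **(Q2) Price.** When it can, what is the least inflation that a safe evaluation must carry?

Both answers involve the quantile plot $h$, which is the logarithm of Value-at-Risk drawn in coordinates that make Pareto (or Weibull) tails straight.

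**i) First-order assumptions do not allow safety.** The coverage of RPEV-DRO tends to zero for Gamma laws of large enough shape. It also tends to zero for the light-tailed law simulated in [7], for every fixed choice of tuning parameters (Proposition 3.1). No other design avoids such failures. For $q>1$, every rate-preserving procedure fails at some fixed law whose plot is convex and satisfies the second-order condition (Theorem 3.1).

**ii) One more sign condition suffices.** We collect the laws for which $h''$ or $-h''$ is $k$-monotone and whose quantiles pass binomial backtests. For each $k\ge1$, this set is safe in finite samples and rate-preserving (Theorem 4.1). No rate of convergence to a Pareto or Weibull tail is assumed.

**iii) The exact price.** Our main result, Theorem 5.1, gives the asymptotic inflation of this set and shows that no safe procedure has less. Theorem 5.2 describes how the price falls with $k$.

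For example, take the heavy-tailed law $\bar F(x)=0.2\,x^{-3.4}\log x$ from [7] and $\beta=n^{-2}$. The least limiting overhead is 9.4%, 2.9%, 1.7% and 0.6% for $k=1,2,3,4$. It is positive for every $k$.

### 1.2 Coverage guarantees for extrapolated tails

Pardhi and Deo [16] calibrate a Wasserstein radius by a central limit theorem and obtain asymptotic upper confidence bounds. They assume asymptotically Pareto tails and a second-order condition, which excludes the example above. Drees [10], Carpentier and Kim [4], and Sasaki and Wang [18] study confidence intervals over classes with quantitative bounds on the departure from a Pareto tail. Gösgens, van Parys and Zwart [11] control the probability that a tail index estimate is too optimistic. Extrapolation error is analysed by de Valk [9] and by Albert, Dutfoy and Girard [1].

The closest method is that of Lam and Mottet [14, 15] and Bai, Lam and Zhang [3]. From them we take the idea of intersecting a shape class with confidence constraints, and of reducing higher-order monotonicity to a moment problem. They constrain the density. Such constraints survive mixing with an undetectably small component of arbitrarily large scale, so by themselves they give no bound at level $n^{-q}$. Extrapolation under a concavity constraint on a quantile plot goes back to Hanson and Koopmans [12].

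Lemma 5.1 is an instance of the classical Markov–Krein theorem [13, 6]. Our lower bounds hide a change of law beyond the sample, in the manner of Bahadur and Savage [2]. To our knowledge, the incompatibility theorem, the exact price and its dependence on $k$ are new.

*Table 1. Comparison with related work.*

| | Tail assumption | Coverage |
|---|---|---|
| [7] | first-order regular variation | empirical |
| [16] | asymptotically Pareto, second-order condition | asymptotic |
| [18] | bounded departure from Pareto | uniform, asymptotic |
| [3, 14] | shape of the density | that of the calibrated constraints |
| This paper | signs of derivatives of the quantile plot | finite-sample, with optimal limiting inflation |

**Structure of Paper:** Section 2 sets up the problem. Section 3 contains the negative results, Section 4 the ambiguity set, and Section 5 the price. Proofs are in the appendices.

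**Notation:** We write $\bar F_P$ for the tail of $P$, $\Lambda_P=-\log\bar F_P$, and $v_{1-\beta}(P)=\inf\{u:\bar F_P(u)\le\beta\}$. The class of regularly varying functions of index $a$ is $\mathrm{RV}(a)$. The sample $Z_1,\dots,Z_n$ is i.i.d. with law $Q$ under $\mathbb P_Q$, and $Z_{(i)}$ is its $i$th largest element. A functional evaluated at a set of laws means its supremum, taken to be $0$ on the empty set. We put $y_+^0=\mathbf 1\{y>0\}$. Constants $C$ do not depend on $n$.

## 2. Problem Setup and Modeling Assumptions

### 2.1 Problem Formulation

We use the risk measures of [7]:
$$\rho_{1-\beta}(P)=\int_0^1w(t)\,v_{1-\beta t}(P)\,dt .$$
Here $w$ is a probability density on $(0,1]$ that varies regularly at $0$ with index $\kappa>-1$. CVaR is the case $w\equiv1$. The level $\beta$ depends on $n$, and throughout
$$L=\log n,\qquad b=\log(1/\beta),\qquad b/L\to q\in[1,\infty).$$

The two tail regimes of [7] are treated together, using the following notation. The regime is taken as known.

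| | Heavy tails | Light tails |
|---|---|---|
| Assumption | $\bar F_Q\in\mathrm{RV}(-\gamma)$ | $\Lambda_Q\in\mathrm{RV}(\gamma)$ |
| Abscissa $c(s)$ | $s$ | $\log s$ |
| Scale $r_n$ | $L$ | $1$ |
| Offset $z_t$ | $t-1$ | $\log t$ |

In both regimes $c(Lt)=c(L)+r_nz_t$.

Let $V_P(s)=v_{1-e^{-s}}(P)$. The **quantile plot** $h_P$ is defined, where $V_P>0$, by
$$h_P(c(s))=\log V_P(s).$$
If $h_Q'\to1/\gamma$, then $Q$ satisfies the assumption of its regime. For the data-generating law we write $h=h_Q$, and we call $K(s)=h''(c(s))$ its **curvature**.

**Definition 1.** The *inflation* of a statistic $T_n$ at $Q$ is $I_n=\log\big(T_n/\rho_{1-\beta}(Q)\big)$. We call $T_n$ *rate-preserving at $Q$* if $I_n/r_n\to0$ in probability. We call it *$\alpha$-safe on a class $\mathcal C$* if
$$\mathbb P_P\big(T_n\ge\rho_{1-\beta}(P)\big)\ge1-\alpha\qquad\text{for all }P\in\mathcal C .$$

In the terms of [7], this is weak rate preservation for heavy tails and strong rate preservation for light tails. These are the properties established there for RPEV-DRO.

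### 2.2 Assumptions on Tail Shape

A function $f$ on $(x_0,\infty)$ is

- *$0$-monotone* if it is nonnegative;
- *$1$-monotone* if it is also nonincreasing and right-continuous;
- *$k$-monotone*, for $k\ge2$, if $(-1)^jf^{(j)}$ is nonnegative, nonincreasing and convex for $0\le j\le k-2$.

By Williamson's theorem [20], for $k\ge1$ these are exactly the finite functions
$$f(x)=\omega+\int(t-x)_+^{k-1}\,\lambda(dt),\tag{1}$$
where $\omega\ge0$ and $\lambda$ is a nonnegative measure on $(x_0,\infty)$.

Fix a slope bound $\bar\xi<\infty$. For heavy tails we require $\bar\xi<1+\kappa$, which keeps the risk finite.

**Definition 2 (Shape class of order $k$).** For $s_*\ge1$, let $\mathcal C_k(s_*)$ consist of the laws $P$ such that, on $(c(s_*),\infty)$,

1. $h_P'$ exists and is locally absolutely continuous, with $0<h_P'\le\bar\xi$;
2. either $h_P''$ or $-h_P''$ is $k$-monotone.

Order $0$ says that the local tail index is monotone. Order $1$ adds that the plot bends less and less. The direction of bending is not assumed known.

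The threshold $s_*$ may be fixed or may depend on $n$, provided $s_*\le L/5$ for large $n$. We call $Q$ **admissible of order $k$** if $Q\in\mathcal C_k(s_*)$ for all large $n$ and $h'\to1/\gamma\in(0,\bar\xi)$.

A *Hardy field* is a field of germs at $+\infty$ that is closed under differentiation. Each of its elements has an eventually constant sign and a limit in $[-\infty,\infty]$. Any Hardy field can be enlarged to contain the real constants and to be closed under exponentials, logarithms and antiderivatives [17]. Call $Q$ **tame** if $\bar F_Q$ lies in a Hardy field. This covers the Student, Burr, Fréchet, log-gamma, Gamma and normal laws, and their finite mixtures.

**Lemma 2.1.** *Let $Q$ be tame and satisfy the assumption of its regime, with $1/\gamma<\bar\xi$. If $s_*\to\infty$, then $Q$ is admissible of every order. Moreover, either $|K|\in\mathrm{RV}(-a)$ for some $a\ge0$, or $K$ decays faster than every power. For heavy tails,*
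$$\zeta:=\lim_{x\to\infty}\frac{\log\big(x^\gamma\bar F_Q(x)\big)}{\log\log x}\ \text{ exists in }[-\infty,\infty],\qquad s^2K(s)\to-\zeta/\gamma .$$

**Example 1.** For light tails, differentiation of $h(\log\Lambda(v))=\log v$ gives
$$h'=\frac{\Lambda}{v\Lambda'},\qquad h''=h'\Big(1-h'-\frac{\Lambda\Lambda''}{\Lambda'^2}\Big).$$
The Gamma law of shape $m\ne1$ therefore has $K(s)\sim(m-1)\log s/s$. The law with $\Lambda(v)=v^{0.9}\log^{1.8}(1+v)$, taken from [7, Section 7.1], has $K(s)\sim2/\log^2s$. Both laws are tame.

## 3. Failure of Safety under First-Order Assumptions

For light tails, the data-driven RPEV-DRO of [7, Section 5.2] is defined as follows. Fix $\theta,\kappa_1\in(0,1)$ and set
$$i_0=\lfloor n^{1-\theta}\rfloor,\quad i_1=\lfloor n^{1-\kappa_1\theta}\rfloor,\quad\hat\beta_0=\frac{i_0-1}{n},\quad\hat\gamma=\frac{\log(1/\kappa_1)}{\log(Z_{(i_0)}/Z_{(i_1)})}.$$
The nominal law $R_n$ has cumulative hazard $(v/Z_{(i_0)})^{\hat\gamma}\log(1/\hat\beta_0)$ for $v\ge Z_{(i_0)}$. The output is the worst-case risk over the $\phi$-divergence ball of radius $\delta$ around $R_n$. Here $\phi\ge0$ is convex, $\phi(1)=0$, and $\log\phi\in\mathrm{RV}(p)$ with $p>0$.

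**Proposition 3.1 (RPEV-DRO can have vanishing coverage).** *Let $Q$ be light-tailed, with $h'\to1/\gamma$ and with $K$ eventually positive and nonincreasing. Suppose that*
$$\liminf_{s\to\infty}\frac{sK(s)}{\log s}>\frac{2}{p\gamma\,\log(q/\theta)\,\log\big(q/(\kappa_1\theta)\big)}.\tag{2}$$
*Then, for every $\delta>0$, the output of RPEV-DRO is below $\rho_{1-\beta}(Q)$ with probability tending to one.*

For $\phi(t)=e^{t-1}-t$ and $\theta=\kappa_1=1/2$, condition (2) holds for every Gamma law of shape at least $4$ and every $q\ge1$. For the second law of Example 1, it holds for all parameter values. This is a large-sample statement, and it does not contradict the coverage reported in [7] at $n=500$.

One might try a larger safety margin, or one chosen from the data. Neither works on the whole class.

**Theorem 3.1 (Order zero is not enough).** *Let $q>1$ and $0<\varsigma_n\to0$. In either regime, let $T_n$ be rate-preserving at every law in $\mathcal C_0(1)$ whose plot is eventually affine. Then there is a fixed $Q\in\mathcal C_0(1)$, with $h'\uparrow\xi\in(0,\bar\xi)$, such that*
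$$\limsup_{n\to\infty}\ \mathbb P_Q\big(T_n\le e^{-\varsigma_nr_n}\rho_{1-\beta}(Q)\big)=1 .$$
*Moreover, $Q$ satisfies the second-order condition*
$$\frac{h(x+y)-h(x)-\xi y}{h'(x)-\xi}\to y\qquad(x\to\infty,\ y\in\mathbb R).$$

For heavy tails, the last display is the usual second-order condition with parameter zero [8]. The risk is then understated by a factor $n^{\varsigma_n}$, where $\varsigma_n$ may vanish as slowly as we please.

## 4. Design of a Safe, Rate-Preserving Ambiguity Set

Let $n\ge3$ and $\alpha=\alpha_n\in[n^{-2},1)$. Put $\ell=\log(2L/\alpha)$ and $m_j=ne^{-j}$. Call an integer $j>s_*$ a *test level* if $m_j\ge3\ell$. Define
$$\mathcal P_n=\Big\{P\in\mathcal C_k(s_*):\ \big|\#\{i:Z_i>V_P(j)\}-m_j\big|\le\sqrt{3\ell m_j}\ \text{ at every test level }j\Big\}.$$
Thus a law is retained if it has the assumed shape and its Value-at-Risk passes an exceedance backtest at each level $e^{-j}$.

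**Theorem 4.1 (Safety and rate preservation).** *Let $k\ge1$.*

*(i) For every $n\ge3$ and $Q\in\mathcal C_k(s_*)$, we have $\mathbb P_Q(Q\in\mathcal P_n)\ge1-\alpha$. Hence $\rho_{1-\beta}(\mathcal P_n)$ is $\alpha$-safe on $\mathcal C_k(s_*)$, simultaneously for all $\beta$ and $w$.*

*(ii) Let $Q$ be admissible of order $k$. Almost surely, for all large $n$ and all $P\in\mathcal P_n$,*
$$\Big|\log\frac{\rho_{1-\beta}(P)}{\rho_{1-\beta}(Q)}\Big|\le C\big(r_n^2|K(L/4)|+n^{-1/8}\big)=o(r_n).$$
*In particular, $\rho_{1-\beta}(\mathcal P_n)$ is rate-preserving at $Q$ if $\alpha_n\to0$.*

Theorems 3.1 and 4.1 answer (Q1): within this hierarchy, safety and rate preservation are compatible exactly when $k\ge1$. With $\alpha_n=n^{-2}$ and $s_*\to\infty$, the set almost surely contains the truth for all large $n$, at every law covered by Lemma 2.1.

**Remark 1 (Computation).** Each backtest confines $h_P(c(j))$ between the logarithms of two order statistics. Given the sign of its curvature, $h_P$ is linear in one of its values, its limiting slope and the measure in (1). So $\log v_{1-t}(\mathcal P_n)$ is the larger value of two linear programs over measures, each with $O(\log n)$ constraints.

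One may report $\int_0^1w(t)\,v_{1-\beta t}(\mathcal P_n)\,dt$, which is at least $\rho_{1-\beta}(\mathcal P_n)$. It obeys the same asymptotics, because Lemma A.1 also applies to $\sup_{P\in\mathcal P_n}h_P$.

## 5. The Price of Safety

Suppose that $|K|\in\mathrm{RV}(-a)$ with $a>0$. For heavy tails $K$ is integrable, so $a\ge1$. Seen from the edge of the sample, the curvature has a limiting profile:
$$\frac{h''(c(L)+r_nz)}{K(L)}\to g(z):=\begin{cases}(1+z)^{-a}&\text{for heavy tails},\\ e^{-az}&\text{for light tails}.\end{cases}\tag{3}$$
The convergence is locally uniform. The data reveal this profile for $z<0$, while the target lies at $z=z_q$. We must therefore find the extreme $k$-monotone ways to continue $g$ past zero.

### 5.1 Characterization of the Worst-Case Continuation

On $[0,\infty)$ let
$$\mu_k(dt)=\frac{|g^{(k)}(t)|}{(k-1)!}\,dt .$$
Then $g(z)=\int(t-z)_+^{k-1}\mu_k(dt)$ for $z\ge0$, and $\mu_k$ has finite moments of orders below $k$.

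For $0\le j\le k$, let $G_j$ be the following quadrature rule for $\mu_k$, viewed as a discrete measure.

- If $j$ is even, $G_j$ is the Gauss rule with $j/2$ positive nodes. In particular $G_0=0$.
- If $j$ is odd, $G_j$ is the Gauss–Radau rule with a node at $0$ and $(j-1)/2$ positive nodes.

The rule $G_j$ has positive weights and is exact for polynomials of degree below $j$. For light tails these are Laguerre rules. For heavy tails they become Jacobi rules in the variable $1/(1+t)$. For $z\ge0$ define
$$g_k^-(z)=\int(t-z)_+^{k-1}G_k(dt),\qquad g_k^+(z)=\omega_k+\int(t-z)_+^{k-1}G_{k-1}(dt),$$
where $\omega_k=1-\int t^{k-1}G_{k-1}(dt)$.

**Lemma 5.1.** *We have $\omega_k\ge0$. Suppose that, for some $\varepsilon>0$, $f$ is $k$-monotone on $(-\varepsilon,\infty)$ and equals $g$ on $(-\varepsilon,0)$. Then $g_k^-\le f\le g_k^+$ on $(0,\infty)$.*

The two envelopes do not depend on $q$ or $w$. Integrating them twice gives the constants
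$$\Psi_k^\pm(a,q)=\int_0^{z_q}(z_q-z)\,\big|g_k^\pm(z)-g(z)\big|\,dz .\tag{4}$$

### 5.2 Optimal Inflation

**Theorem 5.1 (Exact price of safety).** *Let $k\ge1$ and $q>1$. Let $Q$ be admissible of order $k$, with $|K|\in\mathrm{RV}(-a)$ and $a>0$. Let $\sigma\in\{+,-\}$ be the sign of $K$, and put $A_n=r_n^2|K(\log n)|$.*

*(i) Almost surely,*
$$\limsup_{n\to\infty}\frac1{A_n}\log\frac{\rho_{1-\beta}(\mathcal P_n)}{\rho_{1-\beta}(Q)}\le\Psi_k^\sigma(a,q).$$
*If $\sum_n\alpha_n<\infty$, then almost surely the limit exists and equals $\Psi_k^\sigma(a,q)$.*

*(ii) Let $\varepsilon>0$. For all large $n$, every statistic that is $\alpha$-safe on $\mathcal C_k(s_*)$ satisfies*
$$\mathbb P_Q\Big(I_n\ge\big(\Psi_k^\sigma(a,q)-\varepsilon\big)A_n\Big)\ge1-\alpha-\frac1{\log n}.$$

The set $\mathcal P_n$ attains the price without knowing $\gamma$, $a$ or $\sigma$. The price does not depend on $w$, $\bar\xi$ or $s_*$. It does not depend on the confidence level either: coverage $1-n^{-2}$ costs the same, to first order, as coverage 95%.

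**Theorem 5.2 (The value of additional sign conditions).** *Fix $q>1$ and $a>0$, with $a\ge1$ for heavy tails. Then $\Psi_k^\pm(a,q)>0$ for all $k\ge1$. As $k\to\infty$,*
$$\Psi_k^\pm(a,q)=\begin{cases}k^{O(1)}\,(1-1/q)^k&\text{for heavy tails},\\[2pt] k^{O(1)}\,(a\log q)^k/k!&\text{for light tails},\end{cases}$$
*where $k^{O(1)}$ denotes a factor between $k^{-C}$ and $k^C$.*

The ratio $1-1/q$ is the fraction of the depth $\log(1/\beta)$ that lies beyond the sample.

For heavy tails, [7] obtains rate preservation on the logarithmic scale only. For tame laws we can say exactly when a safe evaluation also preserves the level.

**Corollary 5.1.** *Let $Q$ be tame and heavy-tailed, with $1/\gamma<\bar\xi$ and with $\zeta$ as in Lemma 2.1. Let $k\ge1$, $q>1$, $s_*\to\infty$ and $\alpha_n=n^{-2}$. Almost surely,*
$$\frac{\rho_{1-\beta}(\mathcal P_n)}{\rho_{1-\beta}(Q)}\longrightarrow\begin{cases}1&\text{if }\zeta=0,\\ \exp\big(\zeta\,\Psi_k^-(2,q)/\gamma\big)&\text{if }0<\zeta<\infty,\\ \exp\big(|\zeta|\,\Psi_k^+(2,q)/\gamma\big)&\text{if }-\infty<\zeta<0,\\ \infty&\text{if }|\zeta|=\infty.\end{cases}$$
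*No safe procedure does better, in the sense of Theorem 5.1(ii).*

So a safe evaluation can be asymptotically exact at such a law if and only if $\bar F_Q(x)=x^{-\gamma}(\log x)^{o(1)}$.

**Numerical Illustration 1.** Take heavy tails with $a=2$. The first envelopes are
$$g_1^-=0,\qquad g_2^-=(1-2z)_+,\qquad g_3^-=(1-z)_+^2,$$
$$g_1^+=g_2^+=1,\qquad g_3^+=\tfrac23+3\big(\tfrac13-z\big)_+^2,\qquad g_4^+=\tfrac59+\tfrac32\big(\tfrac23-z\big)_+^3 .$$
For $g_4^-$, the nodes are $1\pm\sqrt{2/3}$ and the weights are $2\mp\frac34\sqrt6$. In particular $\Psi_1^-(2,q)=q-1-\log q$. At $q=2$, formula (4) gives:

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\Psi_k^-(2,2)$ | 0.3069 | 0.0985 | 0.0569 | 0.0206 |
| $\Psi_k^+(2,2)$ | 0.1931 | 0.1931 | 0.0604 | 0.0351 |
| Overhead for $\gamma=3.4$, $\zeta=1$ | 9.4% | 2.9% | 1.7% | 0.6% |

For a Gamma law of shape $m>1$ and $k=1$, the least relative overhead is asymptotic to
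$$(m-1)\Big(\tfrac12\log^2q-\log q+1-\tfrac1q\Big)\frac{\log\log n}{\log n}.$$

**Remark 2 (Scope).** These figures are limits as $\log n\to\infty$. At moderate $n$, sampling error can be much larger. Among tame laws, Theorem 5.1 leaves out light tails with slowly varying curvature, and curvature that decays faster than every power. Theorem 4.1 covers both cases, but we claim no exact constant for them.

## References

[1] C. Albert, A. Dutfoy, S. Girard. Asymptotic behavior of the extrapolation error associated with the estimation of extreme quantiles. *Extremes* 23 (2020).

[2] R. R. Bahadur, L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27 (1956).

[3] Y. Bai, H. Lam, X. Zhang. A distributionally robust optimization framework for extreme event estimation. arXiv:2301.01360.

[4] A. Carpentier, A. K. H. Kim. Adaptive confidence intervals for the tail coefficient in a wide second order class of Pareto models. *Electron. J. Statist.* 8 (2014).

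[5] E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.

[6] M. Denuit, E. De Vylder, C. Lefèvre. Extremal generators and extremal distributions for the continuous $s$-convex stochastic orderings. *Insurance Math. Econom.* 24 (1999).

[7] A. Deo. EVT-based rate-preserving distributional robustness for tail risk functionals. arXiv:2506.16230.

[8] L. de Haan, A. Ferreira. *Extreme Value Theory: An Introduction*. Springer, 2006.

[9] C. de Valk. Approximation of high quantiles from intermediate quantiles. *Extremes* 19 (2016).

[10] H. Drees. Minimax risk bounds in extreme value theory. *Ann. Statist.* 29 (2001).

[11] M. Gösgens, B. P. G. van Parys, B. Zwart. Large and moderate deviations for conservative tail-index estimation. arXiv:2609.31127.

[12] D. L. Hanson, L. H. Koopmans. Tolerance limits for the class of distributions with increasing hazard rates. *Ann. Math. Statist.* 35 (1964).

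[13] S. Karlin, W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.

[14] H. Lam, C. Mottet. Tail analysis without parametric models: a worst-case perspective. *Oper. Res.* 65 (2017).

[15] C. Mottet, H. Lam. On optimization over tail distributions. arXiv:1711.00573.

[16] S. Pardhi, A. Deo. Minimizing portfolio tail risk via extreme-value distributionally robust optimization. arXiv:2612.42477.

[17] M. Rosenlicht. Hardy fields. *J. Math. Anal. Appl.* 93 (1983).

[18] Y. Sasaki, Y. Wang. On uniform confidence intervals for the tail index and the extreme quantile. *J. Econometrics* (2024).

[19] G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.

[20] R. E. Williamson. Multiply monotone functions and their Laplace transforms. *Duke Math. J.* 23 (1956).

## Appendix A. Proofs of Main Results

Write $\rho=\rho_{1-\beta}$, $x_\beta=c(b)$ and $x_e=c(L+\log L)$. We realize the sample as $Z_i=V_Q(S_i)$, with $S_i$ independent standard exponentials. Since $\mathbb P(\max_{i\le n}S_i>L+\log L)\le1/L$, for every event $E$ determined by the sample,
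$$V_P=V_Q\text{ on }(0,L+\log L]\quad\Longrightarrow\quad|\mathbb P_P(E)-\mathbb P_Q(E)|\le1/L.\tag{5}$$

Let $\pi(dy)=w(e^{-y})e^{-y}dy$ on $(0,\infty)$. This probability measure has exponential moments of all orders below $1+\kappa$, and
$$\rho(P)=\rho[h_P]:=\int e^{h_P(c(b+y))}\,\pi(dy).$$
The next two lemmas are proved in Appendix B.

**Lemma A.1 (From quantiles to risk).** *Let $h_1,h_2$ be nondecreasing and $\bar\xi$-Lipschitz on $[x_\beta,\infty)$, and put $D=h_1-h_2$. Suppose that $|D'(x)|\le B(1+x-x_\beta)$ almost everywhere there. Then, for large $n$,*
$$\big|\log(\rho[h_1]/\rho[h_2])-D(x_\beta)\big|\le CBr_n/L,$$
*uniformly in $h_1$, $h_2$ and $B$.*

**Lemma A.2 (Localization).** *Let $Q$ be admissible of order $k\ge1$, and put $M_n=|K(L/4)|+n^{-1/8}r_n^{-2}$. Almost surely, for each $\theta\in[1/2,1)$ and all large $n$, every $P\in\mathcal P_n$ satisfies the following, with $D=h_P-h$.*

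*(i) $|D(c(j))|\le\bar\xi\,n^{-(1-\theta)/4}$ for all integers $j\in[L/4,\theta L]$.*

*(ii) $|D^{(i)}(x)|\le CM_n\big(r_n+x-c(L/2)\big)^{2-i}$ for $x\ge c(L/2)$ and $i=0,1,2$.*

We also use two standard consequences of Helly's theorem and of the convergence of derivatives of convex functions. Let $k\ge1$.

- **(F1)** A uniformly bounded sequence of $k$-monotone functions has a subsequence converging almost everywhere to a $k$-monotone function.
- **(F2)** If $k$-monotone functions converge pointwise on an open interval to a smooth function, then their one-sided derivatives of orders below $k$ converge to its derivatives.

Finally, let $Q$ be admissible of order $k\ge1$. Then $|h''|$ is eventually nonincreasing and integrable, so $xh''(x)\to0$. Therefore
$$r_n|K(tL)|\to0\qquad\text{for each }t>0.\tag{6}$$

### A.1 Proofs from Section 2

**Proof of Lemma 2.1:** Enlarge the Hardy field as in Section 2.2. It then contains $X=c\circ\Lambda_Q$, and $X'>0$ eventually. Since $h(X(v))=\log v$, the germ
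$$h^{(j)}(X(v))=\Big(\frac1{X'(v)}\frac d{dv}\Big)^j\log v$$
lies in the field. Each $h^{(j)}$ is therefore eventually monotone and of constant sign.

Regular variation gives $h(x)/x\to1/\gamma$, so $h'\to1/\gamma$. A monotone derivative of a convergent function tends to zero. By induction, $h^{(j)}\to0$ for all $j\ge2$. A monotone function that tends to zero has a derivative of the opposite sign. Hence the signs of $h'',h''',\dots$ alternate, which gives admissibility of every order.

Unless $K$ vanishes eventually, $sK'(s)/K(s)$ evaluated at $s=\Lambda_Q(v)$ lies in the field. It thus has a limit in $[-\infty,0]$, which gives the dichotomy.

For heavy tails, $s^2K(s)$ likewise has a limit, say $-\tau$. Two integrations give $(h(s)-s/\gamma)/\log s\to\tau$. At $x=e^{h(s)}$ we have $\log(x^\gamma\bar F_Q(x))=\gamma h(s)-s$ and $\log\log x\sim\log s$. Hence $\zeta=\gamma\tau$. ∎

### A.2 Proofs from Section 3

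**Proof of Proposition 3.1:**

*Step 1: the margin supplied by the ball.* Fix $\tau>1/p$. Let $P$ be in the ball, let $s\ge b$, and put $E=(V_{R_n}(s+\tau\log s),\infty)$. Then $R_n(E)=e^{-s}s^{-\tau}$.

Jensen's inequality and $\phi\ge0$ give $R_n(E)\,\phi\big(P(E)/R_n(E)\big)\le\delta$. If $P(E)>e^{-s}$, it follows that $\phi(s^\tau)\le\delta e^ss^\tau$. This is false for large $s$, because $\log\phi(s^\tau)=s^{p\tau+o(1)}$. So for large $n$,
$$V_P(s)\le V_{R_n}(s+\tau\log s)\le V_{R_n}(s)\exp\Big(\frac{\tau\log b}{\hat\gamma\,b}\Big)\qquad(s\ge b).$$

*Step 2: the error of the nominal law.* Let $l$ be the secant of $h$ through $x_1=\log(\kappa_1\theta L)$ and $x_0=\log(\theta L)$. The plot of $R_n$ is affine on $[x_\beta,\infty)$. Since $S_{(i)}=\log(n/i)+O_P(i^{-1/2})$, its slope and its value at $x_\beta$ differ from those of $l$ by $O_P(n^{-(1-\theta)/2})$. Lemma A.1, with any $\bar\xi>1/\gamma$, shows that $\log(\rho(R_n)/\rho[l])$ is of the same order.

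The function $h-l$ is nondecreasing beyond $x_0$, and $h''\ge K(b)$ on $[x_1,x_\beta]$. Hence
$$\log(\rho(Q)/\rho[l])\ge(h-l)(x_\beta)\ge\tfrac12K(b)(x_\beta-x_0)(x_\beta-x_1).$$

Combining the two steps,
$$I_n\le\frac{\tau\log b}{\hat\gamma\,b}-\frac{K(b)}2\log\frac b{\theta L}\,\log\frac b{\kappa_1\theta L}+O_P(n^{-(1-\theta)/2}).$$
Also $\hat\gamma\to\gamma$ in probability. For $\tau$ close to $1/p$, condition (2) makes the right side negative with probability tending to one. ∎

**Proof of Theorem 3.1:** Put $x_m=c((L+b)/2)$. There is $c_q>0$ such that, for large $n$, both $x_m-x_e$ and $x_\beta-x_m$ are at least $c_qr_n$. Fix $\xi\in(0,\bar\xi)$ and set
$$\xi_i=\frac{i\,\xi}{i+1},\qquad\varepsilon_i=\frac{c_q(\xi_{i+1}-\xi_i)}2 .$$

Let $Q_1$ have plot $\xi_1x$. Suppose that $Q_i$ has been constructed, with a convex plot of eventual slope $\xi_i$. Choose $n=n_i>n_{i-1}$ so large that this slope is reached before $x_e$, that $\varsigma_n\le\varepsilon_i$, and that
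$$\mathbb P_{Q_i}\big(T_n\le e^{\varepsilon_ir_n}\rho(Q_i)\big)\ge1-1/i .$$
The last condition can be met because $T_n$ is rate-preserving at $Q_i$.

Let the plot of $Q_{i+1}$ agree with that of $Q_i$ up to $x_e$. Let its slope rise linearly to $\xi_{i+1}$ on $[x_e,x_m]$ and stay constant afterwards. The plots increase with $i$ and stabilize on compact sets. Their limit is the plot of a law $Q\in\mathcal C_0(1)$ with $h'\uparrow\xi$.

At $n=n_i$, we have $h=h_{Q_i}$ up to $x_e$, and $h\ge h_{Q_i}+2\varepsilon_ir_n$ beyond $x_\beta$. Thus $\rho(Q)\ge e^{2\varepsilon_ir_n}\rho(Q_i)$. By (5),
$$\mathbb P_Q\big(T_n\le e^{-\varepsilon_ir_n}\rho(Q)\big)\ge1-1/i-1/L .$$

On the $i$th interval $[x_e,x_m]$ we have $0\le h''/(\xi-h')\le1/((i+1)c_qr_n)$, and $h''=0$ off these intervals. So the derivative of $\log(\xi-h')$ tends to zero. It follows that $(h'(x+y)-\xi)/(h'(x)-\xi)\to1$ locally uniformly in $y$. Integration in $y$ gives the second-order condition. ∎

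### A.3 Proofs from Section 4

**Proof of Theorem 4.1:** (i) The function $V_Q$ is strictly increasing beyond $s_*$. At a test level $j$, the count for $P=Q$ is therefore $\#\{i:S_i>j\}$, which is binomial with mean $m_j\ge3\ell$. By the Chernoff bound, this backtest fails with probability at most $2e^{-\ell}=\alpha/L$. All test levels lie in $(1,L)$, so a union bound completes the proof.

(ii) Lemma A.2(ii) gives $|D(x_\beta)|\le CM_nr_n^2$. It also verifies the hypothesis of Lemma A.1 with $B=CM_nr_n$. Hence, uniformly over $P\in\mathcal P_n$,
$$\log\frac{\rho(P)}{\rho(Q)}=D(x_\beta)+O(M_nr_n^2/L)=O(M_nr_n^2).\tag{7}$$
By (6), $M_nr_n^2=o(r_n)$. ∎

### A.4 Proofs from Section 5

Call $(\lambda,\omega)$ a *continuation* if $\lambda$ is a nonnegative measure on $[0,\infty)$, $\omega\ge0$, and
$$\int t^j\,d\lambda+\omega\mathbf 1\{j=k-1\}=\int t^j\,d\mu_k\qquad(0\le j<k).\tag{8}$$
For $j=k-1$, the right side equals $g(0)=1$.

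**Proof of Lemma 5.1:** For $k=1$ we have $\omega_1=1$, and the claim is $0\le f\le1$, which is clear. Let $k\ge2$.

Represent $f$ as in (1) and restrict its measure to $[0,\infty)$. This does not change $f$ on $(0,\infty)$. Equating the left derivatives of $f$ and $g$ at $0$, of orders below $k$, gives (8).

Fix $z>0$. Let $\psi$ be the convolution of $t\mapsto(t-z)_+^{k-1}$ with a smooth, compactly supported probability density. Then
$$0\le\psi^{(k-1)}\le(k-1)!,\qquad\psi^{(k)}\ge0 .$$
List the nodes of $G_j$, counting positive nodes twice and a node at $0$ once. This gives $j$ points $t_i$, with $\prod_i(t-t_i)\ge0$ on $[0,\infty)$.

*Lower bound.* Let $p$ be the Hermite interpolant of $\psi$ at the $k$ points of $G_k$. The remainder formula gives $p\le\psi$ on $[0,\infty)$. The coefficient $p_{k-1}$ of $t^{k-1}$ is a divided difference of $\psi$ of order $k-1$, so $p_{k-1}\le1$. By (8),
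$$\omega+\int\psi\,d\lambda\ \ge\ \omega p_{k-1}+\int p\,d\lambda=\int p\,d\mu_k=\int\psi\,dG_k .$$

*Upper bound.* Put $\chi(t)=t^{k-1}-\psi(t)$, so that $\chi^{(k-1)}\ge0$. Let $\tilde p$ be its Hermite interpolant at the $k-1$ points of $G_{k-1}$. Then $\tilde p$ has degree at most $k-2$, and $\tilde p\le\chi$ on $[0,\infty)$. Hence
$$\omega+\int\psi\,d\lambda=1-\int\chi\,d\lambda\ \le\ 1-\int\tilde p\,d\mu_k=1-\int\chi\,dG_{k-1}=\omega_k+\int\psi\,dG_{k-1}.$$

Shrinking the support of the smoothing density to $\{0\}$ gives $g_k^-(z)\le f(z)\le g_k^+(z)$. Interpolating $t^{k-1}$ in place of $\chi$ gives $\int t^{k-1}dG_{k-1}\le\int t^{k-1}d\mu_k=1$, so $\omega_k\ge0$. ∎

**Proof of Theorem 5.1:** Write $\Psi=\Psi_k^\sigma(a,q)$ and identify $\sigma$ with $\pm1$. By regular variation, $A_n=n^{o(1)}$ and $M_n\le C|K(L)|$.

**Upper bound.** Work on the almost sure event of Lemma A.2. Take any $P_n\in\mathcal P_n$ along any subsequence, and put
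$$d_n(z)=\frac\sigma{A_n}\,(h_{P_n}-h)\big(c(L)+r_nz\big),\qquad z\ge z_{1/2}.$$
By Lemma A.2(ii), the functions $d_n$ and $d_n'$ are locally uniformly bounded, and $d_n''$ is uniformly bounded. By the Arzelà–Ascoli theorem and (F1), we may pass to a further subsequence along which

- $d_n$ and $d_n'$ converge locally uniformly to $d$ and $d'$;
- the sign of $h_{P_n}''$ does not depend on $n$;
- $|h_{P_n}''(c(L)+r_nz)|/|K(L)|$ converges almost everywhere to a $k$-monotone function $f$.

By (3), $d'$ is Lipschitz and $d''=\pm f-g$ almost everywhere.

The points corresponding to test levels become dense in $(z_{1/2},0)$. By Lemma A.2(i), $d_n\to0$ uniformly on those that lie below any fixed negative number. Hence $d=0$ on $[z_{1/2},0]$, and $d(0)=d'(0)=0$. Since $g>0$, the sign in $d''=\pm f-g$ must be $+$, and $f=g$ on $(z_{1/2},0)$.

Now (7) and Lemma 5.1 give
$$\frac1{A_n}\log\frac{\rho(P_n)}{\rho(Q)}\to\sigma d(z_q)=\int_0^{z_q}(z_q-z)\,\sigma\big(f(z)-g(z)\big)\,dz\le\Psi .$$
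The laws $P_n$ and the initial subsequence were arbitrary. This proves the first claim of (i).

**Lower bound.** We construct laws in $\mathcal C_k(s_*)$ that agree with $Q$ up to $x_e$ and nearly attain $\Psi$. For a measure $\lambda$ on $[0,\infty)$, write $\mathbf m(\lambda)\in\mathbb R^k$ for its moments of orders below $k$, and $f_\lambda(z)=\int(t-z)_+^{k-1}d\lambda$.

*Step 1: the moments to be matched.* The function $f_n(z)=h''(x_e+r_nz)/K(L)$ is $k$-monotone and vanishes at infinity. It converges to $g$, by (3) and because $(x_e-c(L))/r_n\to0$.

Let $\lambda_n$ be the restriction to $[0,\infty)$ of its measure in (1). The entries of $\mathbf m(\lambda_n)$ are fixed multiples of the left derivatives of $f_n$ at $0$ (the left limit, if $k=1$). Hence $\mathbf m(\lambda_n)\to\mathbf m(\mu_k)$, by (F2).

*Step 2: room for a correction.* A nonzero polynomial of degree below $k$ that is nonnegative on $[0,\infty)$ has positive $\mu_k$-integral. So $\mathbf m(\mu_k)$ is interior to the convex cone generated by the vectors $(1,t,\dots,t^{k-1})$, $t\ge0$.

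Take a simplex inside this cone that contains $\mathbf m(\mu_k)$ in its interior. We obtain a finite set $\mathcal T\subset[0,\infty)$ and $\delta_0\in(0,1]$ such that every vector within $\delta_0$ of $\mathbf m(\mu_k)$ is the moment vector of a nonnegative measure on $\mathcal T$.

*Step 3: an almost extremal measure.* Fix $\eta\in(0,1)$. If $\sigma=-$, let $\lambda=G_k$. If $\sigma=+$, let $\lambda$ be $G_{k-1}$ plus an atom of mass $\omega_kR^{1-k}$ at a point $R$. For $R$ large and fixed, in both cases
$$\|\mathbf m(\lambda)-\mathbf m(\mu_k)\|\le\eta\delta_0/2,\qquad|f_\lambda-g_k^\sigma|\le\eta\ \text{ on }[0,z_q+1].$$

For large $n$, the vector $\eta^{-1}\big(\mathbf m(\lambda_n)-(1-\eta)\mathbf m(\lambda)\big)$ lies within $\delta_0$ of $\mathbf m(\mu_k)$. It therefore equals $\mathbf m(\lambda_n')$ for a nonnegative measure $\lambda_n'$ on $\mathcal T$. Put
$$\tilde\lambda_n=(1-\eta)\lambda+\eta\lambda_n' .$$
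Then $\mathbf m(\tilde\lambda_n)=\mathbf m(\lambda_n)$ exactly.

*Step 4: the alternative law.* In the representation (1) of $f_n$, replace $\lambda_n$ by $\tilde\lambda_n$, and call the result $\tilde f_n$. This function is $k$-monotone. It equals $f_n$ for $z<0$, because $(t-z)_+^{k-1}$ is then a polynomial in $t\ge0$ of degree $k-1$.

For $z\ge0$, it takes values in $[0,1]$ and vanishes beyond a point that does not depend on $n$. Since $0\le f_{\lambda_n'}\le2$ on $[0,\infty)$, we also have $|\tilde f_n-g_k^\sigma|\le3\eta$ on $[0,z_q+1]$.

Let $\tilde Q_n$ have the same quantiles as $Q$ up to $x_e$, and a $C^1$ plot $\tilde h$ with
$$\tilde h''(x_e+r_nz)=K(L)\,\tilde f_n(z).$$
Beyond $x_e$, (6) gives $\tilde h'=h'(x_e)+O(r_n|K(L)|)=1/\gamma+o(1)$ uniformly. So $\tilde Q_n\in\mathcal C_k(s_*)$ for large $n$.

Put $y_n=(x_\beta-x_e)/r_n$, which tends to $z_q$. Lemma A.1, with $B=Cr_n|K(L)|$, gives
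$$\frac1{A_n}\log\frac{\rho(\tilde Q_n)}{\rho(Q)}=\int_0^{y_n}(y_n-z)\,\sigma\big(\tilde f_n-f_n\big)(z)\,dz+O(1/L)\ \ge\ \Psi-\tfrac32\eta z_q^2-o(1).\tag{9}$$

*Step 5: conclusion.* If $T_n$ is $\alpha$-safe, then $T_n\ge\rho(\tilde Q_n)$ with $\mathbb P_{\tilde Q_n}$-probability at least $1-\alpha$. By (5), the same event has $\mathbb P_Q$-probability at least $1-\alpha-1/L$. Taking $\eta$ small in (9) proves (ii).

All test levels are below $L$, so $\tilde Q_n\in\mathcal P_n$ whenever $Q\in\mathcal P_n$. If $\sum\alpha_n<\infty$, this holds almost surely for all large $n$. Letting $\eta\to0$ in (9) completes the proof of (i). ∎

**Proof of Theorem 5.2:** We use two classical bounds [19, Theorem 7.32.1 and (7.21.3)]. The Jacobi polynomials satisfy $|P_j^{(\mu,\nu)}|\le P_j^{(\mu,\nu)}(1)=\binom{j+\mu}j$ on $[-1,1]$ when $\mu\ge\nu\ge0$. The Laguerre polynomials satisfy $|\mathsf L_j(x)|\le e^{x/2}$ for $x\ge0$.

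**Lower bound.** Let $\Delta(z)=0$ for $z<0$. For $z\ge0$, let
$$\Delta(z)=\begin{cases}z^k(1+z)^{-k-a}&\text{for heavy tails},\\ (az)^ke^{-2az}/k!&\text{for light tails}.\end{cases}$$
We claim that $|\Delta^{(k)}|\le|g^{(k)}|$ on $(0,\infty)$.

For light tails, Rodrigues' formula gives $\Delta^{(k)}(z)=a^k\mathsf L_k(2az)e^{-2az}$, and the claim follows.

For heavy tails, put $t=1+z$ and $u=1/t$, and use the identity
$$\frac{d^k}{dt^k}\big[t^{k-1}\varphi(1/t)\big]=(-1)^kt^{-k-1}\varphi^{(k)}(1/t).$$
The functions $g$ and $\Delta$ correspond to $\varphi(u)=u^{k+a-1}$ and $\varphi(u)=u^{k+a-1}(1-u)^k$. By Rodrigues' formula,
$$\frac{\Delta^{(k)}(z)}{g^{(k)}(z)}=\frac{P_k^{(a-1,0)}(1-2u)}{P_k^{(a-1,0)}(1)}\in[-1,1].$$

In both regimes, $\Delta$ has a locally Lipschitz derivative of order $k-1$, and $g$ and $\Delta$ vanish at infinity with all their derivatives. Hence $g+\Delta$ and $g-\Delta$ are $k$-monotone. Lemma 5.1 gives $|g_k^\pm-g|\ge\Delta$, so $\Psi_k^\pm>0$.

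Restricting (4) to $[(1-1/k)z_q,z_q]$ gives $\Psi_k^\pm\ge C^{-1}k^{-2}\Delta(z_q)$ for $k\ge2$, with $C$ independent of $k$. This is the required lower bound.

**Upper bound for light tails.** Let $k\ge2$. The functions $g$, $g_k^-$ and $g_k^+$ all come from continuations. By (8), the derivatives of $g_k^\pm-g$ of orders up to $k-2$ vanish at $0$.

For each of the three functions, $(-1)^{k-1}$ times the derivative of order $k-1$ lies in $[0,a^{k-1}]$. Taylor's formula gives $|g_k^\pm-g|(z)\le(az)^{k-1}/(k-1)!$. Therefore $\Psi_k^\pm\le a^{k-1}(\log q)^{k+1}/(k+1)!$.

**Upper bound for heavy tails.** Let $k\ge3$. Given a continuation $(\lambda,\omega)$, let $\nu$ be the image of $(1+t)^{k-1}\lambda(dt)$ under $u=1/(1+t)$, plus an atom of mass $\omega$ at $0$. With $y=1/(1+z)$,
$$\omega+\int(t-z)_+^{k-1}d\lambda=\int_{[0,1]}\varphi_y\,d\nu,\qquad\varphi_y(u)=(1-u/y)_+^{k-1}.$$
By (8), all such $\nu$ share their moments of orders below $k$. Their total mass is $\int(1+t)^{k-1}d\mu_k=O(k^a)$.

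Write $E_N$ for the error of best uniform approximation on $[0,1]$ by polynomials of degree at most $N$. We obtain
$$|g_k^\pm-g|(z)\le Ck^aE_{k-1}(\varphi_y).\tag{10}$$
It remains to bound $E_{k-1}(\varphi_y)$ for $1/q\le y<1$.

Let $P_j$ be the Legendre polynomial, so that $P_j(1-2u)={}_2F_1(-j,j+1;1;u)$. For $j\ge k$, termwise integration followed by Euler's transformation gives
$$\int_0^1\varphi_y(u)P_j(1-2u)\,du=\frac yk\,{}_2F_1(-j,j+1;k+1;y)=\frac yk(1-y)^k\,\frac{P_{j-k}^{(k,k)}(1-2y)}{P_{j-k}^{(k,k)}(1)}.$$
Each of these integrals is thus at most $(1-1/q)^k$ in absolute value.

Jackson's theorem [5, Chapter 4] implies that $E_N(\varphi)\le\|\varphi^{(r)}\|_\infty/(N-r)^r$ for $\varphi\in C^r[0,1]$ and $N>r$. Take $r=k-2$ and $N=k^2$. Since $\|\varphi_y^{(k-2)}\|_\infty\le(k-1)!\,q^{k-2}$, there is a polynomial of degree at most $k^2$ within $(q/k)^{k-2}$ of $\varphi_y$.

Remove from this polynomial its Legendre components of degrees $k\le j\le k^2$. The $j$th component has uniform norm at most $(2j+1)\big[(1-1/q)^k+(q/k)^{k-2}\big]$. Therefore
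$$E_{k-1}(\varphi_y)\le Ck^4(1-1/q)^k,$$
with $C$ independent of $k$ and $y$. Substituting into (10) and (4) completes the proof. ∎

**Proof of Corollary 5.1:** By Lemma 2.1, $Q$ is admissible and $s^2K(s)\to-\zeta/\gamma$. If $\zeta=0$, apply Theorem 4.1.

Otherwise $K$ does not decay faster than every power, so $|K|\in\mathrm{RV}(-a)$ with $a\ge1$. Moreover $\sigma=-\operatorname{sign}\zeta$ and $A_n\to|\zeta|/\gamma$, and $a=2$ when $\zeta$ is finite. Apply Theorem 5.1, using $\Psi_k^\pm>0$ when $|\zeta|=\infty$. ∎

## Appendix B. Proofs of Technical Lemmas

**Proof of Lemma A.1:** Put $u_i(y)=h_i(c(b+y))-h_i(x_\beta)$ and $J_i=\int e^{u_i}d\pi$. Then
$$\log(\rho[h_1]/\rho[h_2])-D(x_\beta)=\log J_1-\log J_2 .$$
Concavity of $c$ gives $c(b+y)-c(b)\le c'(b)y\le y$. Hence $0\le u_i(y)\le\bar\xi c'(b)y$ and $|u_1-u_2|(y)\le Bc'(b)y(1+y)$. Since $J_i\ge1$,
$$|\log J_1-\log J_2|\le|J_1-J_2|\le Bc'(b)\int y(1+y)e^{\bar\xi c'(b)y}\,\pi(dy).$$
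For large $n$, $\bar\xi c'(b)$ is bounded by a constant smaller than $1+\kappa$, so the integral is bounded. Finally, $c'(b)\le Cr_n/L$. ∎

**Proof of Lemma A.2:** (i) It suffices to prove the bound $\bar\xi m_j^{-1/4}$, for each rational $\theta$. For large $n$, every integer $j\in[L/4,\theta L]$ is a test level, because $m_j\ge n^{1-\theta}$ and $\ell=O(L)$.

Put $\epsilon_j=m_j^{-1/4}$. The counts $\#\{i:S_i>j\pm\epsilon_j\}$ are binomial with means $m_je^{\mp\epsilon_j}$. These means lie on opposite sides of $m_j$, at distance at least $m_j^{3/4}/2$ from it.

By the Chernoff bound, each count is within $m_j^{3/4}/4$ of its mean, except with probability $2\exp(-m_j^{1/2}/C)$. These probabilities are summable over $j$ and $n$. Also $m_j^{3/4}/4>\sqrt{3\ell m_j}$ for large $n$.

By the Borel–Cantelli lemma, almost surely and for large $n$, the threshold $V_Q(j-\epsilon_j)$ has too many exceedances to pass the backtest, and $V_Q(j+\epsilon_j)$ has too few. So $V_P(j)$ lies between them for every $P\in\mathcal P_n$. Since $h'\le\bar\xi$ and $c'\le1$, we get $|D(c(j))|\le\bar\xi\epsilon_j$.

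(ii) Choose four integers in $[L/4,L/2]$ with gaps at least $L/20$. Let $y_1<\dots<y_4$ be their images under $c$. The gaps between the $y_i$ are of order $r_n$, and $|D(y_i)|\le\bar\xi n^{-1/8}$ by (i).

Twice the second divided difference $h_P[y_1,y_2,y_3]$ is a weighted average of $h_P''$ over $[y_1,y_3]$. Each of $h_P''$ and $h''$ has constant sign and nonincreasing modulus. Hence, for $x\ge y_3$,
$$|h_P''(x)|\le2\big|h_P[y_1,y_2,y_3]\big|\le2\big|h[y_1,y_2,y_3]\big|+Cn^{-1/8}r_n^{-2}\le CM_n .$$
Thus $|D''|\le CM_n$ on $[y_3,\infty)$.

By the mean value theorem, $|D'|\le Cn^{-1/8}/r_n\le CM_nr_n$ at some point of $[y_3,y_4]$. Also $|D(y_4)|\le CM_nr_n^2$. Two integrations give the bounds on $D'$ and $D$. ∎
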